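# A Single-Letter Criterion for the Resource Rate to Equal Total Correlation, and Undecidability Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wunder showed that the resource rate of a multipartite correlation equals its total correlation exactly when some sequence of causal models has asymptotically no vanishing randomness. For any number of parties with finite alphabets, we replace this condition by a finite test on the pairwise Gács–Körner common parts. When the test fails, we give an explicit lower bound on the gap, valid at every fixed total variation error below one. For linear correlations among $m\ge3$ parties, the gap is within a factor $m-2$ of a single-letter quantity, and this factor is optimal in both directions. Finally, for every rational $\epsilon>0$, no algorithm decides whether the gap of a seven-party distribution with rational probabilities is at most $\epsilon$.

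## I. Introduction

Conference keys and secret shares can both be obtained by measuring multipartite entangled states, and it is natural to ask how much correlation such outcomes contain. A standard answer is Watanabe's total correlation $C$ [2], which is a secrecy monotone [3]. Wang and Wunder [1] proposed an operational answer, the resource rate $R^*$. It is the least total rate of pairwise common causes that reproduce the outcomes in some causal order. Their main result, [1, Theorem 1], states that $R^*\ge C$, with equality if and only if there is a compatible sequence of models in which each output determines its latent variables up to sublinear entropy. This condition ranges over models of all block lengths. It does not identify the distributions that satisfy it, nor does it bound the gap for the others.

For two parties, $R^*$ is Wyner's common information [4]. This equals the mutual information exactly when the two variables are independent given their Gács–Körner common part [5], [6]. For more parties, the problem belongs to strong coordination [7], where exact rates are known for particular structures, such as secure cascades [8] and independent sources of shared randomness [9]. These results do not cover dependent latent variables on a complete graph. We know of no earlier single-letter criterion for $R^*=C$ with three or more parties.

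There are also limits on what a formula can achieve. Wyner's common information is NP-hard to compute [10]. Undecidability and uncomputability results are known for network coding [11], matroid representations and entropy cones [12]–[14], and Gaussian networks [15]. In those problems the instance prescribes a network or a list of constraints. For the resource rate, every link is available at the same price, and only the distribution is prescribed.

In this paper, we characterize the finite distributions with $R^*=C$ and bound the gap from below for all the others (Theorem 1). For linear correlations we obtain two-sided bounds with optimal constants, and an exact formula for three parties (Theorem 2). We then show that, for seven parties, zero is the only nonnegative rational threshold for the gap that an algorithm can test (Theorem 3).

### A. Notations

All observed and latent variables have finite alphabets. Logarithms are to base 2 unless written $\ln$. We write $X_{1:m}=(X_1,\dots,X_m)$ and denote its law by $P$. Bold letters denote sequences of length $n$, and $\mathbf X=\mathbf X_{1:m}$. Relative entropy is $D(\cdot\|\cdot)$, and total variation $\mathrm{TV}$ takes values in $[0,1]$. Constants in $O(\cdot)$ are absolute, whereas $o(n)$ terms may depend on $P$.

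## II. Preliminaries

Total correlation is
$$C(X_{1:m})=\sum_iH(X_i)-H(X_{1:m})=\sum_jI(X_j;X_{1:j-1}).$$
Its conditional version is defined with conditional entropies. Neither increases when an argument is replaced by a function of it.

Given a pair $(X,Y)$, join $x$ to $y$ whenever $P_{XY}(x,y)>0$. The *common part* $K$ is the connected component containing $(X,Y)$ in this bipartite graph [5]. It is a function of $X$ and also a function of $Y$. Let $K_{i,j}$ be the common part of $(X_i,X_j)$.

**Definition 1 (Ordered residual information).** Relabel the parties by a permutation $\iota$, and put $K_j=(K_{i,j})_{i<j}$. Define
$$\Delta_\iota=\sum_jI(X_j;X_{1:j-1}|K_j)=C-\sum_jH(K_j),\qquad \Delta=\min_\iota\Delta_\iota .$$

The two expressions agree because $K_j$ is a function of $X_j$ and of $X_{1:j-1}$. For $m=2$, $\Delta$ is a monotone of Wolf and Wullschleger [16]. A different multipartite extension appears in [17].

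**Example 1.** The two basic examples of [1] are $m$ identical uniform bits, and $m\ge3$ uniform bits of even parity. The first has $\Delta=0$. The second is pairwise independent, so $\Delta=C=1$. The order can matter: for independent uniform bits $a,b$, the correlation $((a,b),a,b,a\oplus b)$ has $\Delta_\iota=0$ in the order written, and $\Delta_\iota=1$ if the first party is moved to the end.

We also need to measure how hard it is for two parties to agree on anything beyond their common part.

**Definition 2 (Agreement constant).** Let $\gamma(X,Y)$ be the least $\gamma\ge1$ such that
$$D(Q_X\|P_{X|k})+D(Q_Y\|P_{Y|k})\le(2-1/\gamma)\,D(Q\|P_{XY|k})\tag{1}$$
for every value $k$ of $K$ and every law $Q$ on the support of $P_{XY|k}$. For $X_{1:m}$, put $\gamma=\max_{i<j}\gamma(X_i,X_j)$.

Inequality (1) is the relative entropy form of hypercontractivity [18], [19]. If $X$ and $Y$ are independent given $K$, then $\gamma(X,Y)=1$, by superadditivity of relative entropy with respect to a product law. In general, Lemma 1 gives
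$$\gamma(X,Y)\le\frac{2+\ln(1/p)}{1-\varrho}.\tag{2}$$
Here $p$ is the least positive entry of $P_{XY}$, and $\varrho$ is the largest maximal correlation among the laws $P_{XY|k}$. These laws have connected supports, so $\varrho<1$ [20].

## III. The Causal Model

We restate the definitions of [1] in the form used below.

**Definition 3 (Causal model).** A model of length $n$ has a latent variable $\omega_{i,j}=\omega_{j,i}\in\Omega_{i,j}$ for each pair of parties. Write $\omega_i=(\omega_{i,j})_{j\ne i}$, and let $\omega$ be the whole family. The outputs are $\mathbf X_i=f_i(\omega_i,u_i)$, where $\omega,u_1,\dots,u_m$ are mutually independent. After some relabelling of the parties, called the causal order, we require
$$I(\omega_j;\omega_{1:j-1}|W_j)=0\quad\text{for all }j,\qquad W_j:=(\omega_{i,j})_{i<j}.\tag{3}$$
The rate of the model is $R_n=\frac1n\sum_{i<j}\log|\Omega_{i,j}|$, and its error is $e_n=\mathrm{TV}(P_{\mathbf X},P^{\otimes n})$.

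**Definition 4 (Resource rate).** A sequence of models is compatible with $P$ if $e_n\to0$. The resource rate $R^*$ is the infimum of $\limsup R_n$ over compatible sequences.

In [1] the independence of the $u_i$ is written pairwise. We read it as mutual, as the values stated there require: otherwise the parity correlation would have rate $0$ instead of $m-1$. Random structural equations, which [1] allows, do not change $R^*$, since one can fix a best realization.

Our constructions are *one-pass protocols*. In its turn, party $j$ reads $W_j$ and privately draws its output and its messages $\omega_{j,l}$, $l>j$. The resulting law factors as
$$\prod_jp_j(\omega_{j,j+1:m}|W_j)\prod_jp_j(\mathbf x_j|\omega_j),$$
so every such protocol gives a model with the same rate and output law.

## IV. Overview of Main Results

The gap $R^*-C$ is called vanishing information in [1]. Our first result determines when it is present and bounds it from below.

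**Theorem 1.** *Let $m\ge2$ and let $X_{1:m}$ have finite alphabets.*

*(a) $R^*=C$ if and only if $\Delta=0$. Equivalently, in some order of the parties, $X_j-K_j-X_{1:j-1}$ is a Markov chain for every $j$.*

*(b) We have $R^*\ge C$ and*
$$\big((m-1)\gamma-1\big)\,(R^*-C)\ \ge\ \Delta.\tag{4}$$
*Both inequalities remain true with $R^*$ replaced by $\liminf R_n$, for any sequence of models of bounded rate with $1-e_n=2^{-o(n)}$.*

Thus, at any fixed rate below the bound (4), the error tends to one exponentially fast. If no pair has a nontrivial common part, then $\Delta=C$, and $R^*=C$ holds only for independent variables.

### A. Linear and quantum correlations

Call $X_{1:m}$ *linear over $\mathbb F_q$* if each $X_i$ is a linear, possibly vector-valued, function of one uniform vector over $\mathbb F_q$. All correlations in Example 1 are linear.

**Theorem 2.** *For every linear correlation with $m\ge3$,*
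$$\frac{\Delta}{m-2}\ \le\ R^*-C\ \le\ (m-2)\,\Delta.\tag{5}$$
*For every $m\ge3$, each bound is attained by a linear correlation with $\Delta>0$ over a suitable field. For $m=3$, (5) gives $R^*=C+\Delta$.*

For a finite-dimensional state $\rho$, the quantities $C_Q(\rho)$ and $R_Q^*(\rho)$ of [1] are the suprema of $C$ and $R^*$ over local measurements. Theorem 1 makes the inequality $C_Q\le R^*_Q$ of [1] strict for a large class of states.

**Corollary 1.** *If $\rho$ is not a product state and all its two-party marginals have full rank, then $R_Q^*(\rho)>C_Q(\rho)$.*

### B. Positive thresholds

For a rational probability table, Theorem 1(a) reduces the question $R^*\le C$ to finitely many identities between rational numbers. No such test exists at a positive threshold.

**Theorem 3.** *(a) Fix any rational $\epsilon>0$. No algorithm decides, from the rational probability table of a seven-party correlation, whether $R^*\le C+\epsilon$.*

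*(b) No algorithm decides, from a seven-party linear correlation over $\mathbb F_2$ and an integer $r$, whether $R^*\le r$.*

In particular, the three-party formula in Theorem 2 has no seven-party analogue given by an effectively constructible rational linear program. Theorem 3 concerns exact comparison. We do not prove that $R^*$ cannot be approximated, and we leave the analogue of (a) for fewer than seven parties open.

## V. Proof of Theorem 1

### A. Two lemmas

The first lemma collects standard consequences of hypercontractivity. Inequalities of a similar form were used in [21].

**Lemma 1.** *The bound (2) holds. Moreover, let $(W,\mathbf X,\mathbf Y)$ have any law $Q$ with $\tau=D(Q_{\mathbf{XY}}\|P_{XY}^{\otimes n})<\infty$. Then, for $\gamma\ge\gamma(X,Y)$,*
$$I(W;\mathbf X,\mathbf Y|\mathbf K)\le\gamma\big[I(W;\mathbf Y|\mathbf X)+I(W;\mathbf X|\mathbf Y)+2\tau\big].\tag{6}$$

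*Proof.* Work under $P_{XY|k}$, and write $\mathrm{Ent}(f)=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$. For $g\ge0$,
$$\mathrm{Var}(g)\le\mathrm{Ent}(g^2)\le(2+\ln(1/p))\,\mathrm{Var}(g).$$
The left inequality holds under any law: if $\mathbb Eg^2=1$, Jensen's inequality gives $\mathrm{Ent}(g^2)\ge-\ln(\mathbb Eg)^2\ge1-(\mathbb Eg)^2$. The right inequality follows from [22, Theorem A.1]. That theorem gives the constant $\ln(1/\pi-1)/(1-2\pi)\le2+\ln(1/\pi)$ for a nondegenerate law whose least atom is $\pi$.

On functions of mean zero, the sum of the projections $\mathbb E[\cdot|X]$ and $\mathbb E[\cdot|Y]$ has norm at most $1+\varrho$. Hence
$$\mathbb E\,\mathrm{Ent}(g^2|X)+\mathbb E\,\mathrm{Ent}(g^2|Y)\ge\mathbb E\,\mathrm{Var}(g|X)+\mathbb E\,\mathrm{Var}(g|Y)\ge(1-\varrho)\mathrm{Var}(g).$$
Take $g^2=dQ/dP_{XY|k}$ for a law $Q$ as in (1). In nats, $\mathrm{Ent}(g^2)$ is the joint divergence in (1), and the left side above is twice this divergence minus the two marginal ones. This proves (2).

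Next, (1) extends to any product $\prod_aP_{XY|k_a}$. Indeed, the chain rule and convexity bound each marginal divergence by the sum over $a$ of the divergence of its $a$-th letter conditioned on both pasts. We then apply (1) to each letter.

Apply this product inequality to the law of $(\mathbf X,\mathbf Y)$ given $(W,\mathbf K)$, and average. Each averaged divergence is the corresponding conditional mutual information plus a term in $[0,\tau]$. Therefore
$$I(W;\mathbf X|\mathbf K)+I(W;\mathbf Y|\mathbf K)\le(2-1/\gamma)\,I(W;\mathbf X,\mathbf Y|\mathbf K)+2\tau.$$
Since $\mathbf K$ is a function of either sequence, the chain rule gives (6). ∎

The second lemma is a change of measure in the manner of Tyagi and Watanabe [23]. For any joint law of $(\omega,\mathbf X)$, put
$$Z_i=(\omega_i,\mathbf X_i),\qquad G=C(Z_{1:m})-C(\mathbf X_{1:m}).$$

**Lemma 2.** *Consider models with causal order $1,\dots,m$ and $1-e_n=2^{-o(n)}$. There are laws $Q$ of $(\omega,\mathbf X)$, on the same alphabets, under which:*

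1. *$D(Q_{\mathbf X}\|P^{\otimes n})=o(n)$, and the average of the $n$ single-letter marginals tends to $P$.*
2. *$H(\mathbf Y)=nH_P(Y)+o(n)$ for every function $Y$ of $X_{1:m}$, applied letterwise.*
3. *$I(\mathbf X_j;(\mathbf X_i)_{i\ne j}|\omega_j)=o(n)$ for every $j$.*
4. *With $C$ the total correlation of $P$,*
$$nC+G=\sum_jH(W_j)+o(n)\le nR_n+o(n).\tag{7}$$

*Proof.* Let $\hat P$ be the law of the model, and set
$$Q(\omega,\mathbf x)=\hat P(\omega|\mathbf x)\,\frac{\min\{\hat P(\mathbf x),P^{\otimes n}(\mathbf x)\}}{1-e_n}.$$
Both $D(Q\|\hat P)$ and $D(Q_{\mathbf X}\|P^{\otimes n})$ are at most $-\log(1-e_n)=o(n)$. The average marginal $\bar Q$ satisfies $nD(\bar Q\|P)\le D(Q_{\mathbf X}\|P^{\otimes n})$, which proves item 1. Item 2 follows from
$$H(\mathbf Y)=-n\,\mathbb E_{\bar Q}\log P_Y(Y)-D(Q_{\mathbf Y}\|P_Y^{\otimes n}).$$

If $A$ and $B$ are independent given $E$ under $\hat P$, the chain rule gives $I_Q(A;B|E)\le D(Q\|\hat P)$. This proves item 3. By (3) and the independence of the $u_i$, it also gives $I(Z_j;Z_{1:j-1}|W_j)=o(n)$. Since $W_j$ is a function of $Z_j$ and of $Z_{1:j-1}$, we get $I(Z_j;Z_{1:j-1})=H(W_j)+o(n)$. Summing over $j$ and using item 2 proves (7). ∎

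### B. Converse

Pass to a subsequence on which the causal order $\iota$ is fixed and $R_n$ tends to its lower limit. Relabel by $\iota$ and work under $Q$. Put $\ell_i=I(\omega_i;\mathbf X|\mathbf X_i)$. Then
$$\begin{aligned}G&=\sum_iH(\omega_i|\mathbf X_i)-H(\omega|\mathbf X)\\&=\sum_i\ell_i+\sum_jI(\omega_j;\omega_{1:j-1}|\mathbf X)\ \ge\ \sum_i\ell_i+\sum_jH(W_j|\mathbf X).\end{aligned}\tag{8}$$
In particular $G\ge0$, so (7) gives $\liminf R_n\ge C$.

For $i<j$, decompose
$$H(\omega_{i,j}|\mathbf K_{i,j})=I(\omega_{i,j};\mathbf X_i,\mathbf X_j|\mathbf K_{i,j})+I(\omega_{i,j};\mathbf X|\mathbf X_i,\mathbf X_j)+H(\omega_{i,j}|\mathbf X).$$
Apply (6) to the first term. We have
$$I(\omega_{i,j};\mathbf X_j|\mathbf X_i)+I(\omega_{i,j};\mathbf X|\mathbf X_i,\mathbf X_j)\le\ell_i,$$
and likewise with $i,j$ exchanged. As $\gamma\ge1$, it follows that
$$H(\omega_{i,j}|\mathbf K_{i,j})\le\gamma(\ell_i+\ell_j)+H(W_j|\mathbf X)+o(n).$$
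Each party lies in $m-1$ pairs. By (8), the sum over all pairs is therefore at most $(m-1)\gamma G+o(n)$.

Now $H(W_j)\le H(\mathbf K_j)+\sum_{i<j}H(\omega_{i,j}|\mathbf K_{i,j})$. Substituting in the equality of (7) gives
$$nC+G\le n\sum_jH(K_j)+(m-1)\gamma G+o(n).$$
Thus $n\Delta_\iota\le((m-1)\gamma-1)G+o(n)$. The coefficient is nonnegative, and $G\le n(R_n-C)+o(n)$ by (7). This proves (b). Since $\gamma$ is finite, it also proves that $R^*=C$ implies $\Delta=0$.

### C. Achievability

Suppose $\Delta_\iota=0$, and relabel by $\iota$. Each party $i$ computes $\mathbf K_{i,j}$ from its output and sends a Slepian–Wolf index of it to each $j>i$. For i.i.d. inputs, party $j$ recovers $\mathbf K_j$ with vanishing error at a total incoming rate arbitrarily close to $H(K_j)$ [24]. It then draws $\mathbf X_j$ through the memoryless channel $P_{X_j|K_j}$.

By hypothesis, this channel equals $P_{X_j|X_{1:j-1}}$. Hence each step adds at most the decoding error to the total variation. The protocol is compatible with $P$, and its rate is arbitrarily close to $\sum_jH(K_j)=C$. This proves Theorem 1. ∎

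## VI. Proofs of Theorem 2 and Corollary 1

Represent a linear correlation by subspaces $\mathcal V_1,\dots,\mathcal V_m$ and a uniform linear functional $\xi$ on their sum, with $X_i=\xi|_{\mathcal V_i}$. The variables $X_i,X_j$ are independent given $\xi|_{\mathcal V_i\cap\mathcal V_j}$, which is therefore their common part. So $\gamma=1$, and (4) gives the lower bound in (5).

For the upper bound, use an order attaining $\Delta$. Put
$$\mathcal O_j=\mathcal V_j\cap\sum_{i<j}\mathcal V_i,\qquad d_j=\dim\mathcal O_j-\dim\sum_{i<j}(\mathcal V_i\cap\mathcal V_j).$$
Then $C=\sum_j\dim\mathcal O_j\log q$, $\Delta=\sum_jd_j\log q$, and $d_1=d_2=0$. Choose complements $\mathcal V_j=\mathcal O_j\oplus\mathcal F_j$, so that $\sum_{i\le j}\mathcal V_i=\bigoplus_{i\le j}\mathcal F_i$.

Choose a basis of $\mathcal O_j$ consisting of vectors from the spaces $\mathcal V_i\cap\mathcal V_j$, $i<j$, together with $d_j$ exceptional vectors. Write each exceptional vector as $v=\sum_{i<j}v^{(i)}$ with $v^{(i)}\in\mathcal F_i$. For $i\ge2$, let $\mathcal E_i\subseteq\mathcal F_i$ be the span of all the components $v^{(i)}$. Then $\dim\mathcal E_i\le\sum_{j>i}d_j$.

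Party 1 draws $\xi$ on $\mathcal F_1\oplus\mathcal E_2\oplus\dots\oplus\mathcal E_m$, a space containing every exceptional vector. It sends party $j$ the restriction $\xi|_{\mathcal E_j}$ and the values on the exceptional vectors of $\mathcal O_j$. The value on each other basis vector of $\mathcal O_j$ is sent by an earlier party whose subspace contains that vector. Party $j$ then extends $\xi$ uniformly from $\mathcal E_j$ to $\mathcal F_j$, and so knows $X_j$.

The restrictions to the $\mathcal F_j$ are independent and uniform, so the output law is exactly $P$. The rate is
$$C+\sum_{i\ge2}\dim\mathcal E_i\log q\le C+\sum_{j\ge3}(j-2)d_j\log q\le C+(m-2)\Delta.$$

It remains to show that both bounds are attained. If every $X_i$ is a single field element, then $R^*\le(m-1)\log q$, since party 1 can draw and distribute all outputs.

For the lower bound, take $q\ge m$ and $X_i=\xi_0+\lambda_i\xi_1$, with distinct $\lambda_i$ and independent uniform $\xi_0,\xi_1$. These variables are pairwise independent, so $\Delta=C=(m-2)\log q$. Hence $R^*-C\le\log q=\Delta/(m-2)$, and the lower bound is attained.

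For the upper bound, take the parity correlation, which has $\Delta=C=1$. Each output is a function of the others, so Lemma 2 gives $H(\mathbf X|\omega)=o(n)$. Thus $nR_n\ge H(\omega)\ge(m-1)n-o(n)$. This recovers the value $R^*=m-1$ of [1], which attains the upper bound. ∎

*Proof of Corollary 1.* The measurement at party $i$ affects $C$ only through the mutual information between $X_i$ and the other outcomes. For a fixed ensemble in dimension $d$, such mutual information is maximized by a measurement with at most $d^2$ outcomes [25]. Applying this at each party and using compactness shows that $C_Q$ is attained.

Informationally complete local measurements of a nonproduct state give dependent outcomes, so $C_Q>0$. By the rank assumption, any two nonzero effects at different parties occur together with positive probability. An optimal measurement therefore has trivial common parts and $\Delta=C=C_Q>0$. Theorem 1 gives $R^*>C_Q$ for this measurement. ∎

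## VII. Proof of Theorem 3

We construct a correlation whose gap detects approximately invariant subspaces of two matrices. We then encode a word problem in those matrices.

### A. A seven-party correlation

Let $\mathcal A=\mathbb F_2^s\times\mathbb F_2^t$, and let $M_1,M_2$ be linear maps of $\mathcal A$ with $M_1+M_2$ invertible. Take $U,V$ uniform on $\mathcal A$ and $B_1,\dots,B_5$ uniform on $\mathbb F_2^t$, all independent. For $k=1,\dots,5$, let $(S_k,T_k)\in\mathbb F_2^s\times\mathbb F_2^t$ be the $k$-th entry of the list
$$U,\quad V,\quad U+V,\quad U+M_1V,\quad U+M_2V.\tag{9}$$
Define
$$X_k=(S_k,T_k+B_k)\ \ (k\le5),\qquad X_6=(U,V),\qquad X_7=B_{1:5}.\tag{10}$$
This correlation is linear, and its total correlation is $5(s+t)$. For $0<\mu\le1$, let $J$ be an independent Bernoulli$(\mu)$ bit and put $X_i^\mu=(J,JX_i)$. Then $C(X^\mu_{1:7})=6H(J)+5\mu(s+t)$.

Linear maps of $\mathcal A$ act letterwise on $\mathcal A^n=\mathbb F_2^{sn}\times\mathbb F_2^{tn}$. For a linear map $\Psi:\mathbb F_2^{sn}\to\mathbb F_2^{tn}$, let $\Gamma$ be its graph. This is the kernel of $\sigma(x,y)=y+\Psi x$. Define
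$$\partial_\Psi(M)=\dim(\Gamma+M\Gamma)-sn=\operatorname{rank}\big(x\mapsto\sigma M(x,\Psi x)\big),\tag{11}$$
$$\theta=\inf_{n\ge1,\ \Psi}\frac{\partial_\Psi(M_1)+\partial_\Psi(M_2)}n.$$

**Proposition 1.** *There is an absolute constant $c>0$ such that*
$$\mu(2t+c\theta)\le R^*(X^\mu_{1:7})-C(X^\mu_{1:7})\le\mu(2t+\theta).$$

The upper bound uses linear syndromes, as in Körner–Marton coding [26]. The lower bound conditions on what one party sees, as in reductions between index coding and network coding [27], and then uses additive combinatorics. Sumset inequalities also appear in converses for distributed linear computation [28].

*Proof of the upper bound.* First let $\mu=1$. Fix $n$ and $\Psi$, and use the order $6,7,1,\dots,5$. Party 6 draws $(\mathbf U,\mathbf V)$ and sends $\mathbf S_k$ to party $k$. To party 7 it sends the tuple $(\sigma(\mathbf S_k,\mathbf T_k))_{k\le5}$. This tuple is a linear function of $(\mathbf U,\mathbf V)$ with kernel
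$$\{(u,v)\in\Gamma\times\Gamma:\ M_1v\in\Gamma,\ M_2v\in\Gamma\}.$$
It therefore needs at most $2tn+\partial_\Psi(M_1)+\partial_\Psi(M_2)$ bits.

Party 7 draws $\mathbf B_{1:5}$ and sends $\sigma(\mathbf S_k,\mathbf T_k)+\mathbf B_k$ to party $k$. Adding $\Psi\mathbf S_k$, party $k$ obtains $\mathbf T_k+\mathbf B_k$. Parties $1,\dots,5$ receive $5(s+t)n$ bits in all. Repeating this exact protocol on blocks, with leftover letters distributed directly, proves the bound for $\mu=1$.

For general $\mu$, party 6 first draws $\mathbf J$ and describes it to each other party, using a typical-set code of rate $H(J)+o(1)$. The parties then run the protocol above on the $\mu n+o(n)$ positions where $J=1$. ∎

### B. The lower bound

We use two results from additive combinatorics.

*Balog–Szemerédi–Gowers theorem* ([29, Theorem 2.29], combined with Ruzsa's triangle inequality). Let $F,F'$ be subsets of a binary vector space, each of size at most $N$, and let $\kappa\ge2$. Suppose some set of at least $N^2/\kappa$ pairs in $F\times F'$ has at most $N$ distinct sums. Then some $F_0\subseteq F$ has $|F_0|\ge N\kappa^{-O(1)}$ and $|F_0+F_0|\le\kappa^{O(1)}|F_0|$.

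*Polynomial Freiman–Ruzsa theorem* [30]. If a nonempty subset $F_0$ of a finite binary vector space has $|F_0+F_0|\le L|F_0|$, then it is covered by at most $2L^{12}$ cosets of a subspace of size at most $|F_0|$.

**Lemma 3.** *Let $A=(\mathbf U,\mathbf V)$ have any law on $\mathcal A^n\times\mathcal A^n$, and define $(\mathbf S_k,\mathbf T_k)$ by (9). Then, for an absolute constant $c>0$,*
$$\Phi:=2sn-H(A)+\frac12\sum_{k=1}^5H(\mathbf T_k|\mathbf S_k)\ \ge\ c\theta n-1.$$

*Proof.* **Step 1: entropy bounds.** Put $\eta=2sn-H(A)$, $\delta_k=H(\mathbf T_k|\mathbf S_k)$ and $\delta=\sum_k\delta_k$. For $(k,l)=(1,2),(1,3),(2,3),(4,5)$, entries $k$ and $l$ of (9) determine $A$. Hence $\eta\ge-\delta_k-\delta_l$ for these pairs. Adding these inequalities with weights $\frac12,\frac12,\frac12,1$ gives $\eta\ge-2\delta/5$. Since $\Phi=\eta+\delta/2$, we obtain
$$0\le\delta\le10\Phi,\qquad H(\mathbf S_1,\mathbf S_2)\ge H(A)-\delta\ge2sn-11\Phi.$$

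**Step 2: a large set on which each $\mathbf T_k$ is a function of $\mathbf S_k$.** Let $N=2^{sn}$ and $\lambda=20(\Phi+1)$. Let $\Sigma_0$ consist of the points in the support of $A$ at which $-\sum_k\log p(\mathbf T_k|\mathbf S_k)\le\lambda$. By Markov's inequality, $\Sigma_0$ has probability at least $\frac12$. If $(\mathbf S_1,\mathbf S_2)$ takes $a\le N^2$ values on $\Sigma_0$, then
$$H(\mathbf S_1,\mathbf S_2)\le1+\tfrac12\log a+\tfrac12\log N^2.$$
Hence $|\Sigma_0|\ge a\ge N^22^{-2-22\Phi}$.

On $\Sigma_0$, each value of $\mathbf S_k$ occurs with at most $2^\lambda$ values of $\mathbf T_k$. Number these values, and keep the points with the most frequent tuple of five numbers. This gives a set $\Sigma$ with
$$|\Sigma|\ge N^2/\kappa,\qquad\kappa=2^{122(\Phi+1)},$$
on which each $\mathbf T_k$ is a function of $\mathbf S_k$. In particular, each entry of (9) takes at most $N$ values on $\Sigma$.

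**Step 3: a subspace.** Regard $\Sigma$ as a bipartite graph with edges $(u,v)$. Let $F$ be the set of $u$ with degree at least $N/(2\kappa)$. At least $N^2/(2\kappa)$ edges start in $F$, and they have at most $N$ distinct sums. The two theorems above give a subspace $\Lambda$ with $|\Lambda|\le N$, and a coset $\alpha+\Lambda$ containing at least $N\kappa^{-O(1)}$ points of $F$. So at least $N^2/\kappa_1$ edges have $u\in\alpha+\Lambda$, where $\kappa_1=\kappa^{O(1)}$.

Within these edges, delete every $v$ of degree less than $N/(2\kappa_1)$. At least $N^2/(2\kappa_1)$ edges remain. For each remaining $v$, the coset $\alpha+v+\Lambda$ contains at least $N/(2\kappa_1)$ of the at most $N$ sums. The remaining $v$ therefore lie in at most $2\kappa_1$ cosets of $\Lambda$. Consequently, one coset of $\Lambda\times\Lambda$ contains a set $\Sigma'\subseteq\Sigma$ with
$$|\Sigma'|\ge N^22^{-b},\qquad b=\log(4\kappa_1^2)=O(\Phi+1).$$

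**Step 4: an approximately invariant graph.** On that coset, each nonempty fibre of $(u,v)\mapsto u+M_iv$ has $|\Lambda|^2/|\Lambda+M_i\Lambda|$ points. The set $\Sigma'$ meets at most $N$ fibres. Since $|\Lambda|\le N$, this gives
$$\dim(\Lambda+M_i\Lambda)\le sn+b,\qquad i=1,2.$$

The map $(\mathbf S_1,\mathbf S_2)$ is injective on $\Sigma'$. Hence the projection of $\Lambda$ to $\mathbb F_2^{sn}$ has dimension at least $sn-b/2$. Choose a subspace of $\Lambda$ that projects isomorphically onto this image, and extend it to the graph $\Gamma$ of a linear map $\Psi$. The extension adds at most $b/2$ dimensions, so $\dim(\Gamma+M_i\Gamma)\le sn+2b$. Thus $\theta n\le4b=O(\Phi+1)$. ∎

**Lemma 4.** *Let $P$ be the law (10). For any joint law $Q$ of $(\omega,\mathbf X)$ of length $n$ with*
$$\tau:=D(Q_{\mathbf X}\|P^{\otimes n})+\sum_{k\le5}H(\mathbf X_k|\omega_k)<\infty,$$
*we have $G\ge(2t+c\theta)n-1-O(\tau)$.*

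*Proof.* Under $Q$, all linear relations among the outputs hold almost surely. Each linear function of the outputs is uniform under $P^{\otimes n}$, so its entropy under $Q$ differs from its entropy under $P^{\otimes n}$ by at most $\tau$. In particular,
$$C(\mathbf X_{1:7})\le5(s+t)n+\tau.\tag{12}$$

Write $A=\mathbf X_6$. Since $Z_7$ is a function of $Z_{1:6}$,
$$I(Z_7;Z_{1:6})=H(Z_7)\ge H(A,\mathbf X_7)-H(A|Z_7)\ge(2s+7t)n-H(A|Z_7)-\tau.\tag{13}$$
Since $A$ is a function of $Z_6$,
$$C(Z_{1:6})=C(Z_{1:6}|A)+\sum_{k\le5}I(Z_k;A).$$

For $k\le6$, let $\omega_k'$ be $\omega_k$ with $\omega_{k,7}$ removed. Each latent variable among the first six parties occurs in two of the $\omega'_k$. Shearer's inequality therefore gives $\sum_{k\le6}H(\omega'_k|A)\ge2H(\omega'_{1:6}|A)$, and so
$$C(Z_{1:6}|A)\ge C(\omega'_{1:6}|A)\ge\tfrac12\sum_{k\le5}H(\omega'_k|A).$$
For $k\le5$, the sequence $\mathbf S_k$ is a function of $Z_k$ and of $A$. Hence
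$$I(Z_k;A)\ge H(\mathbf S_k)+I(\omega'_k;A|\mathbf S_k),\qquad I(\omega'_k;A|\mathbf S_k)+H(\omega'_k|A)=H(\omega'_k|\mathbf S_k).$$
Combining these relations gives
$$C(Z_{1:6})\ge5sn+\tfrac12\sum_{k\le5}H(\omega'_k|\mathbf S_k)-5\tau.\tag{14}$$

The pair $(\omega'_k,Z_7)$ determines $\omega_k$, and the pair $(\mathbf X_k,Z_7)$ determines $\mathbf T_k$. Therefore
$$H(\mathbf T_k|\mathbf S_k,Z_7)\le H(\omega'_k|\mathbf S_k)+H(\mathbf X_k|\omega_k).\tag{15}$$
As $C(Z_{1:7})=C(Z_{1:6})+I(Z_7;Z_{1:6})$, inequalities (12)–(15) yield
$$G\ge2tn+\Big[2sn-H(A|Z_7)+\tfrac12\sum_{k\le5}H(\mathbf T_k|\mathbf S_k,Z_7)\Big]-O(\tau).$$
The bracket is the average of $\Phi$ over the conditional laws of $A$ given $Z_7$. Lemma 3 completes the proof. ∎

*Proof of the lower bound in Proposition 1.* Take a sequence of models compatible with $X^\mu_{1:7}$, pass to a subsequence with a fixed causal order, and apply Lemma 2. The quantity $G$ does not depend on the order.

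Under $Q$, the sequence $\mathbf J$ is a function of every output. Conditioning on it therefore lowers both total correlations in $G$ by $6H(\mathbf J)$. So $G$ is the average of the same quantity over the conditional laws given $\mathbf J$.

Each conditional law is a law as in Lemma 4, with length equal to the number of ones in $\mathbf J$; for length zero that lemma is trivial. The mean length is $\mu n+o(n)$. The mean divergence is $o(n)$, by the chain rule. The mean of the remaining terms in $\tau$ is $o(n)$ by item 3 of Lemma 2, because $X_k^\mu$ is a function of $(X_6^\mu,X_7^\mu)$ for $k\le5$. Hence $G\ge\mu(2t+c\theta)n-o(n)$, and (7) gives the claim. ∎

### C. Encoding the word problem

Kharlampovich [31] constructed a finitely presented solvable group $\mathcal G$ with undecidable word problem. The idea of using this group for approximate linear representations is due to Kühne and Yashfe [12]. We give the reduction in the form that Proposition 1 needs.

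**Lemma 5.** *From a word $w$ in the generators of $\mathcal G$ and their inverses, one can compute $s,t,M_1,M_2$, with $M_1+M_2$ invertible, such that $\theta=0$ if and only if $w\ne1$ in $\mathcal G$. The number $t$ can be made larger than any given bound.*

*Proof.* Call a finite system of noncommutative polynomial equations over $\mathbb F_2$ *approximately solvable* if, for every $\varepsilon>0$, there are $n\ge1$ and $n\times n$ binary matrices for which every residual has rank at most $\varepsilon n$.

**Step 1: equations.** Introduce an unknown for each generator $g$ and each formal inverse $\bar g$, and four further unknowns $z_1,\dots,z_4$. Impose $g\bar g=1$, $\bar gg=1$, the defining relations of $\mathcal G$ in the form $r=1$, and
$$z_1(w+1)z_2+z_3(w+1)z_4=1.\tag{16}$$

Suppose $w=1$ in $\mathcal G$. Then $w+1$ lies in the two-sided ideal generated by the residuals, and by (16) so does $1$. A fixed expression for $1$ in this ideal bounds $n$ by a constant times the largest residual rank. The system is therefore not approximately solvable.

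Suppose $w\ne1$. Solvable groups are amenable, so $\mathcal G$ has Følner sets, of sizes $n\to\infty$. On each such set, extend the partial action of each generator by left multiplication to a permutation, and assign the inverse permutation to $\bar g$. Each relator moves $o(n)$ points, while $w$ moves $n-o(n)$ points.

A permutation matrix plus the identity has rank $n$ minus the number of cycles. Hence the relators have residual rank $o(n)$, while $w+1$ has rank at least $n/2-o(n)$. Choose the $z_i$ so that the two terms in (16) are projections onto disjoint sets of $n/2-o(n)$ coordinates. The system is thus approximately solvable.

Now introduce an unknown for every subexpression. This gives a system in unknowns $L_1,\dots,L_d$ whose equations have the forms
$$L_aL_b=L_c,\qquad L_a+L_b=L_c,\qquad L_a=1.\tag{17}$$
Approximate solvability is unchanged, because rank is subadditive and does not increase under multiplication.

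**Step 2: one linear map for each equation.** Let $\mathcal A_0=\mathbb F_2^d\times\mathbb F_2$, and let $\mathcal A_b=\mathbb F_2\times\mathbb F_2$ for $1\le b\le d$. Put $\mathcal A_*=\bigoplus_{b=0}^d\mathcal A_b$, collecting the first factors as the input of $\Psi$ and the second factors as its output. At length $n$, the diagonal block of $\Psi$ on $\mathcal A_0$ is a row $(L_1,\dots,L_d)$ of $n\times n$ matrices. Call its diagonal block on $\mathcal A_b$ the matrix $L'_b$.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb F_2^d$. Each map in the table sends the indicated summand into $\mathcal A_0$ and vanishes on all other summands.

| Summand | Image of $(x,y)$ | Residual |
|---|---|---|
| $\mathcal A_b$ | $(xe_b,\ y)$ | $L_b+L'_b$ |
| $\mathcal A_b$ | $(ye_a+xe_c,\ 0)$ | $L_aL'_b+L_c$ |
| $\mathcal A_1$ | $(x(e_a+e_b+e_c),\ 0)$ | $L_a+L_b+L_c$ |
| $\mathcal A_1$ | $(xe_a,\ x)$ | $L_a+1$ |

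Take the first map for every $b$, and the corresponding map for every equation in (17). List these maps as $\Xi_1,\dots,\Xi_h$, with repetitions allowed.

The last column is the block of the operator in (11) from the input of the indicated summand to the output of $\mathcal A_0$. Its rank is therefore at most $\partial_\Psi(\Xi_i)$. Equality holds when $\Psi$ is block diagonal, since all other blocks then vanish.

**Step 3: two maps.** We use the standard device of generating a matrix algebra by two elements. Let $\mathcal A$ be the direct sum of $k=h+2$ copies of $\mathcal A_*$. Let $E_{i,j}$ send copy $j$ identically to copy $i$ and vanish on the other copies. Let $\Pi$ be the cyclic shift of the copies, and let each $\Xi_i$ act on every copy. Set
$$M_1=\sum_{i<k}E_{i,i+1}+\sum_{i\le h}\Xi_iE_{i,i+2},\qquad M_2=M_1+\Pi.$$
Then $M_1+M_2=\Pi$ is invertible. Also $t=k(d+1)$, which can be increased by repeating maps in the list.

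We have $M_1^{k-1}=E_{1,k}$. Multiplying by powers of $\Pi$ on both sides gives every $E_{i,j}$. Moreover, $E_{1,i}M_1E_{i+2,1}=\Xi_iE_{1,1}$. So $M_1,M_2$ generate the same algebra as the maps $E_{i,j}$ and $\Xi_iE_{1,1}$.

By (11), both $\partial_\Psi(M+M')$ and $\partial_\Psi(MM')$ are at most $\partial_\Psi(M)+\partial_\Psi(M')$. Hence, along any sequence of pairs $(n,\Psi)$, the maps $M$ with $\partial_\Psi(M)/n\to0$ form an algebra.

If $\theta=0$, then for a suitable sequence this algebra contains every $\Xi_iE_{1,1}$. By Step 2, the diagonal blocks of $\Psi$ in the first copy solve (17) approximately.

Conversely, given approximate solutions of (17), take $\Psi$ block diagonal, with $L'_b=L_b$ and with the same blocks in every copy. Then $\partial_\Psi(E_{i,j})=0$ and $\partial_\Psi(\Xi_iE_{1,1})/n\to0$. Hence $\theta=0$. ∎

*Proof of Theorem 3.* Given $w$, apply Lemma 5 with $2t\ge\epsilon$, and set $\mu=\epsilon/(2t)$. The probability table of $X^\mu_{1:7}$ is rational and computable from $w$. By Proposition 1, its gap is at most $\epsilon$ if and only if $\theta=0$, that is, if and only if $w\ne1$. An algorithm as in (a) would therefore solve the word problem of $\mathcal G$.

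For (b), take $\mu=1$. The linear correlation (10) satisfies $R^*\le5s+7t$ if and only if $w\ne1$. ∎
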